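\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{The Cost of Learning at the Edge: Minimax Regret of\\ Coded Computation Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who offloads a coded computation to unreliable edge devices meets its deadline only if enough of them answer in time. Yang, Pedarsani and Avestimehr modeled the choice of devices as a contextual-combinatorial multi-armed bandit (CC-MAB), with success probabilities that are $\alpha$-H\"older in a $D$-dimensional context. Their regret bound has order $T^{(2\alpha+D)/(3\alpha+D)}\log T$, with coefficients that can be exponential in the budget $B$. We determine the minimax regret of this problem up to absolute constants. For $\alpha\le1$ and a H\"older constant $L$ with $LD^{\alpha/2}\ge2$, it is
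\[
\Theta\Big(\min\Big\{T,\ (\kappa LD^{\alpha/2})^{\frac{D}{2\alpha+D}}\,T^{\frac{\alpha+D}{2\alpha+D}}\Big\}\Big),
\qquad \kappa=\min\{B,1/\eta\},
\]
where $\eta\le1/2$ is the price of a device. There is no logarithmic factor and no dependence on the size of the network. We also solve the problem for each fixed code when $\eta=0$. If the budget is always $B$ and the recovery threshold is always $Y$, the same formula holds with $\kappa=r+B/\sqrt r$, where $r=B-Y+1$. Learning is therefore easiest when the redundancy has order $B^{2/3}$. The upper bounds are attained by a polynomial-time policy, the \emph{multiscale coded edge computing policy}. The lower bounds hold even if the user also observes the devices that it does not select.
\end{abstract}

\section{Introduction}
Edge networks let a user spread a time-critical job over nearby devices whose speed it neither controls nor knows. Coded computing protects such a job against slow devices. The data is stored in encoded form, and the user can decode once the number of answers reaches a recovery threshold. The user must still decide how many devices to hire and which ones, and it can learn to do so only from the outcomes of earlier jobs.

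Yang, Pedarsani and Avestimehr \cite{YPA} cast this task as a CC-MAB problem. Suppose that the success probability of a device is an $(L,\alpha)$-H\"older function of a context in $[0,1]^D$. Their main theorem bounds the regret of an explore-or-exploit policy over $T$ rounds by a constant multiple of
\begin{equation}\label{eq:old}
\Big((1+\eta B)2^D\log (2T)+(1+LD^{\alpha/2})BM\Big)T^{\frac{2\alpha+D}{3\alpha+D}}+(1+\eta B)B\sum_{i=1}^B\binom{|\cV|}{i}.
\end{equation}
Here $B$ is the largest budget, $\eta$ is the price of a device, $\cV$ is the set of devices, and $M=\max_t\binom{B-1}{Y^t-1}$ for the recovery thresholds $Y^t$. Later work on general CC-MAB problems lowered the exponent of $T$, at a cost linear in $B$ \cite{NET20}.

In this paper, we ask for the true cost of learning, and in particular for its dependence on the budget and on the code. There are two obstacles. First, the usual confidence bounds lose logarithmic factors in both $T$ and $B$. Second, the largest slope of the reward does not determine the answer for a given code. For every threshold, there are configurations of $B$ devices in which a small common shift of the success probabilities is amplified by a factor of order $B$. Only some of these configurations present the user with a difficult choice.

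Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We give a polynomial-time policy whose regret has order $\min\{B,1/\eta\}^{D/(2\alpha+D)}T^{(\alpha+D)/(2\alpha+D)}$ for fixed $L$ and $D$. The logarithm, the factor $2^D$ and the binomial coefficients of \eqref{eq:old} all disappear (Theorem~\ref{thm:upper}).
\item We prove a lower bound that matches our upper bound up to an absolute constant, simultaneously in $T,B,\eta,L,D$ and $\alpha$ (Theorem~\ref{thm:lower}).
\item For $\eta=0$, we obtain matching bounds for every fixed pair of budget $B$ and threshold $Y$. The role of $B$ is then taken by $r+B/\sqrt r$, where $r=B-Y+1$. We also obtain matching bounds when the success probabilities lie in $[\delta,1-\delta]$, where that role is taken by $\min\{B,\sqrt{B/\delta}\}$.
\end{itemize}

\subsection{Related Prior Work}
Our results draw on work in coded computing, on bandits with smooth contexts, and on variance-aware combinatorial bandits.

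Codes were applied to straggler mitigation in \cite{Lee}, and Lagrange coded computing \cite{LCC} handles arbitrary polynomial computations. Learning to offload under deadlines was studied for Markovian workers in \cite{YPA19}, and for plain replication in \cite{CX}. The model that we use, together with its offline solution, is that of \cite{YPA}.

The exponent $(2\alpha+D)/(3\alpha+D)$ also appears in the work of Chen, Xu and Lu \cite{CXL} on submodular rewards. The best later bound that we know to apply to the present model is due to Nika, Elahi and Tekin \cite{NET20}. For $\alpha=1$ and decisions of size $B$, it is $\tilde O(BT^{(\bar D+1)/(\bar D+2)+\epsilon})$ for every $\epsilon>0$; see also the comparison table in \cite{NET25}. The dimension $\bar D\le D$ depends on the instance, so that bound can be smaller on benign instances. In the worst case, we improve it to $O(B^{D/(D+2)}T^{(D+1)/(D+2)})$ and show that this is optimal. Other recent results concern Gaussian process models \cite{NET25}, or additive rewards with a regret that grows with the number of arms \cite{QZ}. The exponent $(\alpha+D)/(2\alpha+D)$ of $T$ is classical when one arm is played per round \cite{RZ,PR,Sli}, and we do not claim it as new. We borrow the use of confidence bounds at several scales from \cite{Sli}, and the use of many independent two-point tests in the lower bound from \cite{RZ}.

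For finitely many arms, Merlis and Mannor \cite{MM19,MM20} and Liu \emph{et al.} \cite{Liu} showed that empirical variances \cite{AMS} can remove most of the dependence on the size of a decision. Vial \emph{et al.} \cite{Vial} did so for cascading bandits, and observed that the hard instances have means inversely proportional to the length of the list. Two of our three hard instances follow this observation. The Hellinger distance is used to control rewards under product distributions in \cite{Guo,HG}, and Lemma~\ref{lem:sens} is an elementary case of that idea. One would expect these tools, applied on a fixed grid, to give our first upper bound up to logarithms, although we have not seen this stated. To remove the logarithms, we let the confidence level depend on the scale, an idea related to \cite{AB,AO}. Our analysis of a fixed code pairs each missed device with a wrongly selected one, as in \cite{Kveton}. To our knowledge, the matching bounds and the law $r+B/\sqrt r$ are new.

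\section{System Model}
\subsection{Computation Model}
We recall the setting of \cite{YPA}. A dataset of $k$ blocks is encoded once, and every device keeps one coded block. In round $t\in\{1,\dots,T\}$, the user needs the values of a polynomial $f_t$ on the $k$ original blocks. Each selected device evaluates $f_t$ on its coded block. The job succeeds if at least $Y^t$ answers arrive before the deadline, where $Y^t=(k-1)\deg f_t+1$ for a Lagrange code \cite{LCC}. We use only that $Y^t$ is a positive integer.

\subsection{Network Model}
At the start of round $t$, the user sees the threshold $Y^t$, an integer budget $b^t\ge1$, a finite set $\cV^t$ of available devices, and a context $\phi^t_\nu\in\Phi=[0,1]^D$ for each $\nu\in\cV^t$. The sequence of these data is arbitrary, but it is fixed before the first round.

Let $q^t_\nu\in\{0,1\}$ indicate that device $\nu$ would answer in time. Its mean is $\mu^t_\nu=\mu(\phi^t_\nu)$, for an unknown function $\mu:\Phi\to[0,1]$. The variables $q^t_\nu$ are independent across devices and rounds, as in the reward formula and the analysis of \cite{YPA}. An \emph{instance} consists of $\mu$ and the sequence above.

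\subsection{Problem Statement}
For $\bx\in[0,1]^n$, let $F_Y(\bx)$ be the probability of at least $Y$ successes in $n$ independent trials with success probabilities $x_1,\dots,x_n$. A \emph{decision} in round $t$ is a set $\cA\subseteq\cV^t$, possibly empty, with $|\cA|\le b^t$. Its expected reward is
\[
u(\bmu^t,\cA)=F_{Y^t}(\bmu^t_{\cA})-\eta|\cA|,\qquad \bmu^t_\cA=(\mu^t_\nu)_{\nu\in\cA},
\]
where $\eta\in[0,1/2]$ is known. The user takes a decision $\cA^t$ and then observes $q^t_\nu$ for $\nu\in\cA^t$. Let $\cA^{t*}$ be a non-random decision of largest expected reward. The regret is
\[
R(T)=\sum_{t=1}^T\E\big[u(\bmu^t,\cA^{t*})-u(\bmu^t,\cA^t)\big].
\]
We seek the smallest regret that a policy can guarantee over a class of instances.

\section{Multiscale Coded Edge Computing}
This section collects the properties of the reward that we need, and then describes the policy. Throughout, $v(x)=x(1-x)$. Note that $v$ is $1$-Lipschitz on $[0,1]$.

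\subsection{Sensitivity of the Decoding Probability}
The function $F_Y$ is symmetric, and it is affine in each coordinate, with
\begin{equation}\label{eq:pivot}
\partial_iF_Y(\bx)=\PP(\text{exactly $Y-1$ of the trials other than $i$ succeed})\in[0,1].
\end{equation}
Thus $F_Y$ is nondecreasing in each coordinate, and
\begin{equation}\label{eq:l1}
|F_Y(\bx)-F_Y(\bx')|\le\sum_i|x_i-x'_i|.
\end{equation}
A second bound is better when many coordinates move. Put $\rho(x,0)=0$ and
\[
\rho(x,w)=\frac{w^2}{v(x)+w},\qquad w>0.
\]
This function increases in $w$ and satisfies $\rho(x,2w)\le4\rho(x,w)$. The next lemma is proved in Appendix~\ref{app:sens}.

\begin{lemma}\label{lem:sens}
For all $\bx,\bx'\in[0,1]^n$,
\[
|F_Y(\bx)-F_Y(\bx')|\le2\Big(\sum_i\rho(x_i,|x_i-x_i'|)\Big)^{1/2}.
\]
\end{lemma}

\subsection{Optimal Offline Policy}\label{sec:offline}
By symmetry and monotonicity, the $n$ devices with the largest success probabilities form a best decision of size $n$ \cite[Lemma~1]{YPA}. The offline policy therefore sorts the devices and compares the sizes $n=0,1,\dots,\min\{b^t,|\cV^t|\}$. We include $n=0$, and we break ties in favor of the largest size. In particular, if $\eta=0$, the policy selects $\min\{b^t,|\cV^t|\}$ devices. Updating the distribution of the number of successes one device at a time gives all the required rewards in $O((b^t)^2)$ operations.

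\subsection{Multiscale Coded Edge Computing Policy}
The policy is given in Algorithm~\ref{alg}. Its main parameter is a target accuracy $\tau>0$. The \emph{levels} are the integers $j\ge0$ such that $\eps_j:=2^j\tau\le1$; there are none if $\tau>1$. Each level has an integer resolution $h_j$, which is chosen in Section~\ref{sec:upper}.

\textbf{Initialization Phase:} For each level $j$, partition $\Phi$ into $h_j^D$ hypercubes of side $1/h_j$. Hypercubes of different levels are regarded as distinct. For a hypercube $p$, let $C^t(p)$ be the number of outcomes observed before round $t$ at contexts in $p$, and let $\hat\mu^t(p)$ be their average.

\textbf{Index Phase:} A hypercube $p$ of level $j$ is \emph{mature} in round $t$ if $C^t(p)\ge1$ and
\begin{equation}\label{eq:mature}
C^t(p)\,\eps_j^2\ \ge\ 24(j+1)\big(v(\hat\mu^t(p))+\eps_j\big).
\end{equation}
Such a hypercube proposes the value $\hat\mu^t(p)+2\eps_j$. The index $U^t_\nu$ of a device is the minimum of $1$ and the values proposed by the mature hypercubes containing $\phi^t_\nu$.

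\textbf{Offloading Phase:} Run the offline policy on $\bU^t=(U^t_\nu)_{\nu\in\cV^t}$. The resulting decision $\cA^t$ maximizes $u(\bU^t,\cdot)$.

\textbf{Update Phase:} Record each observed outcome at every level.

\begin{algorithm}[t]
\textbf{Input:} $\tau$ and the resolutions $h_j$\;
\For{$t\leftarrow1$ \KwTo $T$}{
Receive $Y^t$, $b^t$, $\cV^t$ and the contexts\;
\For{$\nu\in\cV^t$}{
$U^t_\nu\leftarrow1$\;
\For{each level $j$ whose hypercube $p\ni\phi^t_\nu$ is mature}{
$U^t_\nu\leftarrow\min\{U^t_\nu,\ \hat\mu^t(p)+2\eps_j\}$\;}}
Offload to the maximizer $\cA^t$ of $u(\bU^t,\cdot)$ given in Section~\ref{sec:offline}\;
For each $\nu\in\cA^t$, add $q^t_\nu$ to the statistics of all hypercubes containing $\phi^t_\nu$\;
}
\caption{Multiscale Coded Edge Computing Policy}\label{alg}
\end{algorithm}

\section{Minimax Optimality of Multiscale Coded Edge Computing Policy}\label{sec:upper}
We now choose the parameters, bound the regret, and show that no policy does better by more than an absolute constant.

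\begin{assumption}[H\"older Condition]\label{ass}
For known $\alpha\in(0,1]$ and $L$, we have $|\mu(\phi)-\mu(\phi')|\le L\|\phi-\phi'\|^\alpha$ on $\Phi$, in the Euclidean norm. Moreover, $\Lambda:=LD^{\alpha/2}\ge2$.
\end{assumption}

For the upper bound, $\Lambda\ge2$ can always be arranged by enlarging $L$. An exponent $\alpha>1$ forces $\mu$ to be constant; this case is covered in Remark~\ref{rem:ext}.

We study three classes of instances satisfying Assumption~\ref{ass}. Each comes with an \emph{effective budget} $\kappa$, and none limits the number of available devices.
\begin{itemize}[leftmargin=*]
\item \textbf{Scenario 1 (the setting of \cite{YPA}):} $b^t\le B$, and the thresholds are arbitrary. Here $\kappa=\min\{B,1/\eta\}$, with $1/0=\infty$.
\item \textbf{Scenario 2 (a fixed code):} $\eta=0$, and $b^t=B$ and $Y^t=Y\le B$ in every round. Here $\kappa=r+B/\sqrt r$, where $r=B-Y+1$ is the least number of stragglers, out of $B$ devices, that prevents decoding.
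\item \textbf{Scenario 3 (no near-deterministic devices):} $\eta=0$, $b^t\le B$, the thresholds are arbitrary, and $\delta\le\mu\le1-\delta$ for a known $\delta\in(0,1/8]$. Here $\kappa=\min\{B,\sqrt{B/\delta}\}$.
\end{itemize}
For $\kappa>0$, define
\[
\Psi(\kappa)=\min\Big\{T,\ (\kappa\Lambda)^{\frac{D}{2\alpha+D}}T^{\frac{\alpha+D}{2\alpha+D}}\Big\},
\qquad
\tau_\kappa=\Lambda^{\frac{D}{2\alpha+D}}(\kappa^2T)^{-\frac{\alpha}{2\alpha+D}}.
\]
The function $\Psi$ is nondecreasing, and $\Psi(c\kappa)\ge c\Psi(\kappa)$ for $0<c\le1$. Direct substitution gives
\begin{equation}\label{eq:balance}
\Psi(\kappa)=T\min\{1,\kappa\tau_\kappa\},\qquad (\Lambda/\tau_\kappa)^{D/\alpha}=\kappa^2\tau_\kappa^2T.
\end{equation}

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
In each of the three scenarios, Algorithm~\ref{alg} with $\tau=2\tau_\kappa$ and $h_j=\lceil(\Lambda/\eps_j)^{1/\alpha}\rceil$ satisfies
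\[
R(T)\le716\,\Psi(\kappa)
\]
for every $T\ge1$ and every instance.
\end{theorem}

\begin{proof}
A hypercube of level $j$ has diameter $\sqrt D/h_j$. Hence
\begin{equation}\label{eq:osc}
|\mu(\phi)-\mu(\phi')|\le\eps_j\quad\text{whenever $\phi,\phi'$ lie in the same hypercube of level $j$.}
\end{equation}
The three lemmas below hold for any $\tau>0$ and any resolutions that satisfy \eqref{eq:osc}. Define the \emph{shortfall} and the \emph{overshoot} of an index by
\[
s^t_\nu=(\mu^t_\nu-U^t_\nu)_+,\qquad o^t_\nu=(U^t_\nu-\mu^t_\nu)_+,
\]
and collect the large overshoots of round $t$ in
\[
H^t=\sum_{\nu\in\cA^t}\rho(\mu^t_\nu,o^t_\nu)\,\one\{o^t_\nu>4\tau\}.
\]

The indices need not be valid upper bounds with high probability. The first lemma, proved in Appendix~\ref{app:under}, shows that they fall short by little on average.

\begin{lemma}[Bound for the shortfall]\label{lem:under}
For every $t$ and every $\nu\in\cV^t$, we have $\E[(s^t_\nu)^2]\le\tau^2$.
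\end{lemma}

The second lemma, proved in Appendix~\ref{app:over}, bounds the total effect of the large overshoots. The budget does not appear in it.

\begin{lemma}[Bound for the overshoot]\label{lem:over}
Let $N=\sum_j(j+1)h_j^D$, the sum being over all levels. Then
\[
\sum_{t=1}^T\E\min\{1,\sqrt{H^t}\}\le73\sqrt{TN}.
\]
\end{lemma}

The third lemma, proved in Appendix~\ref{app:round}, is the only one that depends on the scenario.

\begin{lemma}[Bound for one round]\label{lem:round}
In each scenario and in every round,
\[
\E\big[u(\bmu^t,\cA^{t*})-u(\bmu^t,\cA^t)\big]\le66\kappa\tau+4\,\E\min\{1,\sqrt{H^t}\}.
\]
\end{lemma}

Lemmas~\ref{lem:over} and \ref{lem:round} give
\begin{equation}\label{eq:master}
R(T)\le66\kappa\tau T+292\sqrt{TN}.
\end{equation}
It remains to insert the parameters. Since $\eps_j\le1\le\Lambda$ and $\alpha\le1\le D$,
\[
h_j^D\le2^D(\Lambda/\eps_j)^{D/\alpha}\le(2\Lambda/\eps_j)^{D/\alpha}\le2^{-j}(\Lambda/\tau_\kappa)^{D/\alpha}.
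\]
As $\sum_{j\ge0}(j+1)2^{-j}=4$, it follows from \eqref{eq:balance} that $N\le4\kappa^2\tau_\kappa^2T$. Therefore
\[
R(T)\le(132+584)\,\kappa\tau_\kappa T=716\,\kappa\tau_\kappa T.
\]
Finally, $u(\bU^t,\cA^t)\ge u(\bU^t,\emptyset)=0$ implies $\eta|\cA^t|\le1$, so that $R(T)\le2T$. These two bounds and \eqref{eq:balance} prove the theorem.
\end{proof}

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
In each of the three scenarios, for every $T\ge1$ and every possibly randomized policy, there is an instance with at most $2B$ devices on which
\[
R(T)\ge\Psi(\kappa)/6400.
\]
This holds even if the policy observes the outcomes of all available devices after each round. In Scenario~1, the instance can be chosen with $Y^t=Y$ for all $t$, for any prescribed $Y\le B$ such that $\eta Y\le1/2$.
\end{theorem}

\begin{proof}
Our instances have a constant threshold $Y$ and a constant budget $b$. They are described by an integer $m\ge1$ and a probability $a$, and they come in three types:
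\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item $b=Y-1+m$, \ $a=\frac1{4m}$, \ and $\eta b\le\frac1{16}$;
\item $b=m=Y$, \ $a=1-\frac1{4m}$, \ and $\eta Y\le\frac12$;
\item $b=m$, \ $2\le Y\le m-1$, \ $a=\frac{Y-1}{m-1}$, \ and $\eta=0$.
\end{enumerate}
Put $\gamma=\sqrt{m/v(a)}$. For types (I) and (II), we have $\gamma\ge2m$. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Fix parameters of one of the three types. For every policy, even one that observes all outcomes, there is an instance satisfying Assumption~\ref{ass}, with $b^t=b$, $Y^t=Y$ and at most $2b$ devices, on which $R(T)\ge\Psi(\gamma)/400$. For types (II) and (III), this instance satisfies $|\mu-a|\le v(a)/2$ on $\Phi$.
\end{lemma}

It now suffices to find, in each scenario, admissible parameters with $\gamma\ge\kappa/16$.

\emph{Scenario 1.} Let $Y$ be as in the statement; $Y=1$ is always possible. If $Y\ge\kappa/32$, use type (II). Otherwise use type (I) with $b=\lfloor\kappa/16\rfloor$. Then $b\le B$, $\eta b\le1/16$, and $m=b-Y+1>\kappa/32$.

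\emph{Scenario 2.} Type (I) with $m=r$ has $b=B$ and $\gamma\ge2r$. If $Y=1$, this is at least $\kappa$. If $Y=B$, type (II) has $\gamma\ge2B\ge\kappa$. In the remaining cases, type (III) with $m=B$ has
\[
v(a)\le1-a=\frac{r-1}{B-1}\le\frac rB,
\]
so that $\gamma\ge B/\sqrt r$. The better of types (I) and (III) then has $\gamma\ge\kappa/2$.

\emph{Scenario 3.} We use only types (II) and (III), for which $1-\mu$ lies between $(1-a)/2$ and $3(1-a)/2$. Hence $\delta\le\mu\le1-\delta$ as soon as $2\delta\le1-a\le1/2$. If $B\le4$, use type (II) with $m=1$. If $\delta\le1/(8B)$, use type (II) with $m=B$. Otherwise use type (III) with $m=B$ and $Y=B-\lceil2\delta(B-1)\rceil$. In this last case,
\[
2\delta\le1-a\le2\delta+\frac1{B-1}\le\min\Big\{\frac12,\ 18\delta\Big\}.
\]
Thus $2\le Y\le B-1$ and $\gamma\ge\sqrt{B/(18\delta)}\ge\kappa/5$.
\end{proof}

\begin{example}
Take $\alpha=1$ and $D=3$, the values used in the simulations of \cite{YPA}. The bound \eqref{eq:old} grows as $T^{5/6}\log T$. For fixed $L$, $\eta=0$ and large $T$, the minimax regret in Scenario~1 has order $B^{3/5}T^{4/5}$. Plain replication ($Y=1$) and a code with no redundancy ($Y=B$) both have this order. A fixed code with $r$ of order $B^{2/3}$ has order $B^{2/5}T^{4/5}$. In Scenario~3 with fixed $\delta$, the order is $B^{3/10}T^{4/5}$.
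\end{example}

\begin{remark}
The two terms of $r+B/\sqrt r$ can be understood as follows. The user hesitates only over the least reliable of the devices that it selects. In type (I), these are $r$ poor devices, of which one must answer, and their total influence on the reward has order $r$. In type (III), they are $B$ devices that each fail with probability about $r/B$. When $r\le B/2$, each of them is decisive with probability of order $1/\sqrt r$. Lemma~\ref{lem:margin} in Appendix~\ref{app:round} shows that no other configuration is worse by more than a constant.
\end{remark}

\begin{remark}\label{rem:ext}
We record four further consequences of the analysis.
\begin{enumerate}[leftmargin=*]
\item There are $O(\log(2\kappa T))$ levels, and only visited hypercubes need to be stored. A round therefore takes time polynomial in $|\cV^t|$, $B$, $D$ and $\log T$.
\item If $T$ is unknown, restart the policy on blocks of lengths $1,2,4,\dots$. Since $\Psi(\kappa)/\sqrt T$ is nondecreasing in $T$, this multiplies the upper bound by less than $4$.
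\item In Scenarios~1 and 3, the proof of the upper bound uses only that decoding is an increasing event and that $\cA^t$ maximizes $u(\bU^t,\cdot)$. It therefore covers codes whose decodable sets are not given by a threshold, provided that this maximization can be carried out.
\item If $\alpha>1$, then $\mu$ is constant, and \eqref{eq:osc} holds with $h_j=1$. With $\tau=1/(\kappa\sqrt T)$, inequality \eqref{eq:master} gives $R(T)=O(\sqrt T\log(2\kappa T))$.
\end{enumerate}
\end{remark}

\section{Concluding Remarks and Future Directions}
We have determined the minimax regret of the coded offloading problem of \cite{YPA} up to absolute constants, which we did not try to optimize. The budget, the price and the code enter through a single number $\kappa$. For a fixed code and $\eta=0$, this number is not monotone in the redundancy, and it is smallest when the redundancy has order $B^{2/3}$.

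Two questions remain open. The first is the rate for a fixed code when $\eta>0$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:lower} show that it has order $\Psi(B)$ if $\eta B\le1/16$ and either $Y\le B/2$ or $Y=B$, but we do not know it for all triples $(B,Y,\eta)$. The second concerns contexts that react to past outcomes. Lemma~\ref{lem:under} uses that the contexts are fixed in advance, and we do not know whether a logarithmic factor is needed otherwise.

\appendices

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
Let $P$ and $P'$ be the product Bernoulli laws with means $\bx$ and $\bx'$. Put
\[
d^2=\sum_{z\in\{0,1\}^n}\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2,
\]
and let $d_i^2$ be the same quantity for the $i$th marginals. The difference $|F_Y(\bx)-F_Y(\bx')|$ is at most the total variation distance between $P$ and $P'$, which is at most $d$ by the Cauchy--Schwarz inequality. By independence,
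\[
d^2=2-2\prod_i(1-d_i^2/2)\le\sum_id_i^2.
\]
If $w=|x_i-x_i'|>0$, then
\[
d_i^2\le\frac{w^2}{x_i+x_i'}+\frac{w^2}{(1-x_i)+(1-x_i')}.
\]
Each denominator is at least $\max\{v(x_i),w\}\ge(v(x_i)+w)/2$. Hence $d_i^2\le4\rho(x_i,w)$, which proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:under}}\label{app:under}
We begin with a concentration bound that is also used in Appendix~\ref{app:over}. Fix a hypercube $p$, and let $v_p=\sup_{\phi\in p}v(\mu(\phi))$. Reveal the variables $q^t_\nu$ one at a time, round by round, in a fixed order within each round. Let $\xi_n$ be the average of $q^t_\nu-\mu^t_\nu$ over the first $n$ observations in $p$. Statements about $\xi_n$ refer only to those $n$ that the count of $p$ actually reaches.

Whether $q^t_\nu$ is an observation in $p$ is decided before its value is revealed. For $|\lambda|\le1$ and $\phi^t_\nu\in p$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\E e^{\lambda(q^t_\nu-\mu^t_\nu)}\le e^{\lambda^2v_p}$. Thus $\exp(\lambda n\xi_n-\lambda^2v_pn)$, evaluated at the current count $n$, is a nonnegative supermartingale that starts at $1$.

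Given $w>0$, take $\lambda=w/(2(v_p+w))$, so that $\lambda w-\lambda^2v_p\ge w^2/(4(v_p+w))$. The maximal inequality for nonnegative supermartingales gives, for every real $n_0>0$,
\begin{equation}\label{eq:bern}
\PP(\exists\, n\ge n_0:\ \xi_n\ge w)\le\exp\Big(-\frac{n_0w^2}{4(v_p+w)}\Big).
\end{equation}
The same bound holds for $-\xi_n$. Moreover, if $p$ has level $j$ and $n=C^t(p)\ge1$, then \eqref{eq:osc} gives
\begin{equation}\label{eq:bias}
|\hat\mu^t(p)-\xi_n-\mu(\phi)|\le\eps_j\qquad\text{for all }\phi\in p.
\end{equation}

Now fix $t$, $\nu$ and a level $j$. The hypercube $p$ of level $j$ that contains $\phi^t_\nu$ is not random. Write $\eps=\eps_j$, $\ell=24(j+1)$, and
\[
Z_j=\big(\mu^t_\nu-\hat\mu^t(p)-2\eps\big)_+
\]
if $p$ is mature in round $t$. Otherwise put $Z_j=0$.

Suppose that $Z_j>w\ge0$. Let $n=C^t(p)$, $\zeta=-\xi_n$ and $w_1=w+\eps$. By \eqref{eq:bias}, we have $\zeta>w_1$ and $v(\hat\mu^t(p))\ge v_p-\zeta-\eps$. Hence \eqref{eq:mature} implies
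\[
n\eps^2\ge\ell\max\{\eps,\ v_p-\zeta\}.
\]
There are two cases.
\begin{itemize}[leftmargin=*]
\item If $\zeta\le v_p/2$, then $n\ge\ell(v_p+\eps)/(3\eps^2)$. Since $(v_p+\eps)w_1\ge\eps(v_p+w_1)$, inequality \eqref{eq:bern} bounds the probability of this case by $\exp(-\ell w_1/(12\eps))$.
\item If $\zeta>v_p/2$, then $n\ge\ell/\eps$ and $\zeta\ge w_2:=\max\{w_1,v_p/2\}$. Since $v_p+w_2\le3w_2$, inequality \eqref{eq:bern} bounds the probability of this case by $\exp(-\ell w_2/(12\eps))\le\exp(-\ell w_1/(12\eps))$.
\end{itemize}
It follows that $\PP(Z_j>w)\le2e^{-2(j+1)}e^{-2w/\eps}$, and therefore
\[
\E Z_j^2=\int_0^\infty2w\,\PP(Z_j>w)\,dw\le e^{-2(j+1)}4^j\tau^2.
\]
By the definition of the index, $(s^t_\nu)^2\le\sum_jZ_j^2$. Summing over $j$ gives $\E[(s^t_\nu)^2]\le\tau^2/(e^2-4)\le\tau^2$. \qed

\section{Proof of Lemma~\ref{lem:over}}\label{app:over}
Fix a hypercube $p$ of level $j$, and write $\eps=\eps_j$ and $c_p=(v_p+\eps)/\eps^2\ge1$. Let $m_p$ be the last $n$ with $|\xi_n|>\eps$, or $0$ if there is none. By \eqref{eq:bern},
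\[
\E m_p=\sum_{n_0\ge1}\PP(m_p\ge n_0)\le2\sum_{n_0\ge1}e^{-n_0/(4c_p)}\le8c_p.
\]
Define the random number $n_p=m_p+1+72(j+1)c_p$. Then
\begin{equation}\label{eq:np}
\E n_p\le81(j+1)c_p.
\end{equation}
Suppose that $C^t(p)\ge n_p$. By \eqref{eq:bias}, $|\hat\mu^t(p)-\mu(\phi)|\le2\eps$ on $p$. Hence $v(\hat\mu^t(p))+\eps\le3(v_p+\eps)$, and $p$ is mature. We conclude that
\begin{equation}\label{eq:settled}
C^t(p)\ge n_p\ \text{ and }\ \phi^t_\nu\in p\quad\Longrightarrow\quad o^t_\nu\le4\eps_j.
\end{equation}

Consider a term of $H^t$, that is, a selected device $\nu$ with $o^t_\nu>4\tau$. As $o^t_\nu\le1$, there is a unique level $j$ with $4\eps_j<o^t_\nu\le8\eps_j$. Charge the term to the hypercube $p$ of this level that contains $\phi^t_\nu$. By \eqref{eq:settled}, $C^t(p)<n_p$. Since $v(\mu^t_\nu)\ge v_p-\eps_j$, the term satisfies
\begin{equation}\label{eq:charge}
\rho(\mu^t_\nu,o^t_\nu)\le\frac{64\eps_j^2}{v(\mu^t_\nu)+4\eps_j}\le\frac{64}{c_p}.
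\end{equation}

Many terms of one round may be charged to the same hypercube. To handle this, call $t$ a \emph{crossing round} if $C^t(p)<n_p\le C^{t+1}(p)$ for some $p$. Each hypercube causes at most one crossing round. Their number is therefore at most $\min\{T,N\}\le\sqrt{TN}$.

Let $\mathcal T$ be the set of the other rounds. If $p$ is charged in a round $t\in\mathcal T$, then $C^{t+1}(p)<n_p$. Every charge to $p$ corresponds to a distinct observation in $p$, so $p$ receives at most $n_p$ charges during $\mathcal T$. This holds on every sample path. By \eqref{eq:np} and \eqref{eq:charge},
\[
\E\sum_{t\in\mathcal T}H^t\le\sum_p\frac{64}{c_p}\,\E n_p\le64\cdot81\,N=72^2N.
\]
Each crossing round contributes at most $1$ to the sum in the lemma. The Cauchy--Schwarz and Jensen inequalities now give
\[
\sum_{t=1}^T\E\min\{1,\sqrt{H^t}\}\le\sqrt{TN}+\Big(T\,\E\sum_{t\in\mathcal T}H^t\Big)^{1/2}\le73\sqrt{TN},
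\]
as claimed. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
We fix a round, drop the superscript $t$, and write $F=F_{Y^t}$.

\subsection{Scenarios 1 and 3}
Let $K=\min\{B,1/\eta\}$. The empty set is a decision, so $u(\bmu,\cA^*)\ge0$ and $u(\bU,\cA)\ge0$. Hence $\cA^*$ and $\cA$ both have at most $K$ elements.

Put $U'_\nu=\mu_\nu+o_\nu\one\{o_\nu>4\tau\}$. We have $u(\bU,\cA)\ge u(\bU,\cA^*)$ and $\bmu-\boldsymbol s\le\bU\le\bmu+\boldsymbol o$. By monotonicity,
\begin{align*}
u(\bmu,\cA^*)-u(\bmu,\cA)
&\le\big[F(\bmu_{\cA^*})-F(\bU_{\cA^*})\big]+\big[F(\bU_\cA)-F(\bmu_\cA)\big]\\
&\le\big[F(\bmu_{\cA^*})-F((\bmu-\boldsymbol s)_{\cA^*})\big]
+\big[F((\bmu+\boldsymbol o)_\cA)-F(\bU'_\cA)\big]
+\big[F(\bU'_\cA)-F(\bmu_\cA)\big].
\end{align*}
Consider the three brackets in the last line. The third is at most $\min\{1,2\sqrt H\}$ by Lemma~\ref{lem:sens}. Since $\cA^*$ is not random, \eqref{eq:l1} and Lemma~\ref{lem:under} bound the expectation of the first by $K\tau$. The second is at most $4K\tau$ by \eqref{eq:l1}. This settles Scenario~1, and also Scenario~3 when $\kappa=B$.

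In Scenario~3, we have in addition $\rho(\mu_\nu,w)\le2w^2/\delta$. By Lemmas~\ref{lem:sens} and \ref{lem:under} and Jensen's inequality, the first bracket has expectation at most $2\sqrt{2B\tau^2/\delta}\le3\tau\sqrt{B/\delta}$. In the second bracket, the two vectors differ by at most $4\tau$, and only in coordinates where $U'_\nu=\mu_\nu$. Lemma~\ref{lem:sens} bounds it by $12\tau\sqrt{B/\delta}$. Thus the first two brackets contribute at most $15\kappa\tau$ in all cases.

\subsection{Scenario 2}
We need the following lemma, which is proved in Appendix~\ref{app:margin}. It concerns perturbations that can lower a coordinate only if that coordinate is close to the smallest one.

\begin{lemma}\label{lem:margin}
Let $1\le Y\le B$ and $r=B-Y+1$. Fix $\bx\in[0,1]^B$, and let $\theta=\min_ix_i$. Let $W_1,\dots,W_B$ be nonnegative random variables, with any dependence, such that $\E W_i^2\le w^2$ for some $w>0$. Suppose that the random vector $\bx'\in[0,1]^B$ satisfies
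\[
0\le x_i-x_i'\le W_i\,\one\{W_i\ge x_i-\theta\}\qquad\text{for all }i.
\]
Then $\E[F_Y(\bx)-F_Y(\bx')]\le11w\,(r+B/\sqrt r)$.
\end{lemma}

If $|\cV|\le B$, the policy selects every device and has no regret. Otherwise $\cA$ consists of $B$ devices with the largest indices, and we may take $\cA^*$ to consist of $B$ devices with the largest means. Let $\bx=\bmu_{\cA^*}$ and $\theta=\min_{\nu\in\cA^*}\mu_\nu$.

Choose a bijection $\sigma:\cA^*\setminus\cA\to\cA\setminus\cA^*$. For $\nu\in\cA^*\setminus\cA$, put $g_\nu=\mu_\nu-\mu_{\sigma(\nu)}$. Since $\mu_{\sigma(\nu)}\le\theta$ and $U_\nu\le U_{\sigma(\nu)}$,
\begin{equation}\label{eq:swap}
0\le\mu_\nu-\theta\le g_\nu\le s_\nu+o_{\sigma(\nu)}.
\end{equation}
Call $\nu\in\cA^*\setminus\cA$ \emph{major} if $o_{\sigma(\nu)}>\max\{4\tau,s_\nu\}$, and \emph{minor} otherwise. Let $\bx'$ be obtained from $\bx$ by replacing $\mu_\nu$ with $\mu_{\sigma(\nu)}$ for every minor $\nu$.

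For each $\nu\in\cA^*$, put $W_\nu=2s_\nu+4\tau$. Lemma~\ref{lem:under} gives $\E W_\nu^2\le(6\tau)^2$. If $\nu$ is minor, then $\mu_\nu-\theta\le g_\nu\le W_\nu$ by \eqref{eq:swap}. All other coordinates of $\bx$ and $\bx'$ agree. Lemma~\ref{lem:margin} therefore applies, and gives
\[
\E[F(\bx)-F(\bx')]\le66\kappa\tau.
\]

Making the same replacement for the major devices turns $\bx'$ into a permutation of $\bmu_\cA$. If $\nu$ is major, then $g_\nu\le2o_{\sigma(\nu)}$ by \eqref{eq:swap}, and $\sigma(\nu)$ contributes a term to $H$. By Lemma~\ref{lem:sens},
\[
F(\bx')-F(\bmu_\cA)\le2\Big(\sum_{\nu\text{ major}}\rho\big(\mu_{\sigma(\nu)},2o_{\sigma(\nu)}\big)\Big)^{1/2}\le4\sqrt H.
\]
The left side is also at most $1$. Adding the two estimates completes the proof. \qed

\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}
Write $F=F_Y$, $z_i=1-x_i$ and $g_i=x_i-x_i'$. By \eqref{eq:pivot}, $\partial_iF$ is the probability that exactly $r-1$ of the other $B-1$ trials fail.

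\emph{Case 1: $\max_iz_i\le r/(4B)$.} Let $G=\sum_ig_i$. We claim that
\[
F(\bx)-F(\bx')\le8G/r.
\]
This follows from \eqref{eq:l1} if $r<4$, and it is trivial if $G>r/4$. Suppose that $r\ge4$ and $G\le r/4$. At every point of the segment from $\bx$ to $\bx'$, the number of failures among any $B-1$ trials has mean at most $r/2$, and hence variance at most $r/2$. Since $r-1-r/2\ge r/4$, Chebyshev's inequality gives $\partial_iF\le8/r$ on the segment. This proves the claim. Taking expectations gives the bound $8Bw/r\le8Bw/\sqrt r$.

\emph{Case 2: $\max_iz_i>r/(4B)$.} Split the coordinates into
\[
I_1=\{i:z_i>\tfrac12\},\qquad I_2=\{i:\tfrac r{8B}\le z_i\le\tfrac12\},\qquad I_3=\{i:z_i<\tfrac r{8B}\}.
\]
These sets are not random. We move from $\bx$ to $\bx'$ by lowering one set after another, and we bound the three decrements of $F$.

Let $m=|I_1|$, and assume that $m\ge1$. Take $i\in I_1$ and any point that lies coordinatewise below $\bx$. There, the number of failures among the other trials stochastically dominates a $\mathrm{Bin}(m-1,\frac12)$ variable. With $Z\sim\mathrm{Bin}(m,\frac12)$, we obtain
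\[
\partial_iF\le\PP\big(\mathrm{Bin}(m-1,\tfrac12)\le r-1\big)=\frac2m\,\E\big[Z\one\{Z\le r\}\big]\le\frac{2r}m.
\]
Hence the first decrement has expectation at most $2rw$.

For $i\in I_2$, we have $v(x_i)\ge r/(16B)$. By Lemma~\ref{lem:sens} and Jensen's inequality, the second decrement has expectation at most
\[
2\Big(\frac{16B}r\sum_{i\in I_2}\E W_i^2\Big)^{1/2}\le\frac{8Bw}{\sqrt r}.
\]

For $i\in I_3$, we have $x_i-\theta=\max_lz_l-z_i>r/(8B)$. The hypothesis then gives $g_i\le8BW_i^2/r$. By \eqref{eq:l1} and the inequality $\min\{1,c\}\le\sqrt c$, the third decrement has expectation at most
\[
\min\Big\{1,\frac{8B^2w^2}r\Big\}\le\frac{3Bw}{\sqrt r}.
\]
The three bounds add up to $2rw+11Bw/\sqrt r$. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
Set $\Delta=\frac1{36}\min\{1/\gamma,\tau_\gamma\}$, so that $T\gamma\Delta=\Psi(\gamma)/36$ by \eqref{eq:balance}. Each round will offer the following devices:
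\begin{itemize}[leftmargin=*]
\item $m$ \emph{reference} devices, with mean $a$;
\item $m$ \emph{probe} devices, whose common mean is either $a+\Delta$ or $a-\Delta$;
\item in type (I) only, $Y-1$ \emph{sure} devices, with mean $1$.
\end{itemize}
This makes at most $2b$ devices. We call the references and the probes \emph{uncertain}. Let $y=1$ in type (I), and $y=Y$ otherwise. A decision containing all sure devices succeeds exactly when at least $y$ of its uncertain devices answer.

In types (I) and (II), $mv(a)=\frac14(1-\frac1{4m})\ge\frac3{16}$. In type (III), $mv(a)\ge\frac{(Y-1)(m-Y)}{m-1}\ge\frac12$. In every case, therefore,
\begin{equation}\label{eq:small}
\frac{\Delta}{v(a)}\le\frac1{36\sqrt{mv(a)}}\le\frac12.
\end{equation}
Let $J=[a-\Delta,a+\Delta]$. Then $v\ge v(a)/2$ on $J$. The Bernoulli relative entropy is bounded by the $\chi^2$ divergence, so
\begin{equation}\label{eq:kl}
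\kl(x,x')\le\frac{(x-x')^2}{v(x')}\le\frac{2(x-x')^2}{v(a)}\qquad\text{for }x,x'\in J.
\end{equation}

\emph{Step 1: each uncertain device is often decisive.} Consider $n=m-1$ independent trials with means $x_1,\dots,x_n\in J$. We claim that
\begin{equation}\label{eq:decisive}
\PP(\text{exactly $y-1$ successes})\ge\frac1{5\sqrt{mv(a)}}.
\end{equation}
The right side is less than $1/2$. In type (I), each trial succeeds with probability at most $3/(8m)$ by \eqref{eq:small}, so all of them fail with probability at least $5/8$. Type (II) is symmetric.

In type (III), we have $y-1=na$. Apply the inequality of arithmetic and geometric means to the probabilities of the $\binom n{na}$ outcomes with $na$ successes. This bounds the left side of \eqref{eq:decisive} from below by
\[
\binom n{na}\prod_{i=1}^nx_i^a(1-x_i)^{1-a}
=\binom n{na}a^{na}(1-a)^{n(1-a)}\exp\Big(-\sum_{i=1}^n\kl(a,x_i)\Big).
\]
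For $0<a<1$ with $na$ an integer, $\binom n{na}a^{na}(1-a)^{n(1-a)}\ge(8nv(a))^{-1/2}$ \cite[Lemma~17.5.1]{CT}. By \eqref{eq:kl}, the sum in the exponent is at most $2\gamma^2\Delta^2\le2/36^2$. This proves \eqref{eq:decisive}.

\emph{Step 2: reduction to full decisions.} Call a decision \emph{full} if it consists of all the sure devices and $m$ uncertain ones. We claim that for every decision there is a full decision that is at least as good under both signs of the probes.

In type (III), this holds because $\eta=0$. In type (II), a decision that is not full has fewer than $Y$ devices, and so has reward at most $0$. A full one has reward at least $5/8-\eta Y>0$.

In type (I), take a decision consisting of all the sure devices and at most $m-1$ uncertain ones. Adding an uncertain device raises its probability of success by at least
\[
\frac58\cdot\frac a2\ge\frac1{16m}\ge\eta.
\]
Hence every full decision has reward at least $1/16-\eta b\ge0$, and it dominates all decisions with fewer than $Y$ devices. Given a decision with at least $Y$ devices, first exchange uncertain devices for the missing sure ones, and then add uncertain devices until it is full. No step lowers the reward under either sign.

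\emph{Step 3: no decision is good under both signs.} Let $\mathrm{reg}_+(\cA)$ and $\mathrm{reg}_-(\cA)$ be the regrets of a decision in one round under the two signs. Take a full decision with $i$ probes. Under the plus sign, its $m-i$ references can be exchanged for the unused probes. Under the minus sign, its $i$ probes can be exchanged for the unused references. By \eqref{eq:pivot} and \eqref{eq:decisive}, each exchange gains at least $\Delta/(5\sqrt{mv(a)})$. Together with Step~2, this shows that every decision satisfies
\begin{equation}\label{eq:gap}
\mathrm{reg}_+(\cA)+\mathrm{reg}_-(\cA)\ge\frac{m\Delta}{5\sqrt{mv(a)}}=\frac{\gamma\Delta}5.
\end{equation}

\emph{Step 4: the contexts.} Let $d=(2\Delta/L)^{1/\alpha}$, and let $\{\psi_0,\dots,\psi_Q\}$ be a maximal subset of $[0,\frac12]^D$ with pairwise distances at least $d$. The balls of radius $d$ around these points cover $[0,\frac12]^D$. The unit ball has volume at most $(2\pi e/D)^{D/2}\le(4.5/\sqrt D)^D$. Therefore
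\[
Q+1\ge\Big(\frac{\sqrt D}{9d}\Big)^D\ge\Big(\frac\Lambda{18\Delta}\Big)^{D/\alpha}\ge2\Big(\frac\Lambda{36\Delta}\Big)^{D/\alpha}\ge2,
\]
where the last step uses $36\Delta\le1/\gamma\le\Lambda$. Hence $Q\ge(Q+1)/2$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:Q}
Q\ge(\Lambda/\tau_\gamma)^{D/\alpha}=\gamma^2\tau_\gamma^2T\ge36^2\gamma^2\Delta^2T.
\end{equation}

For $\omega\in\{-1,1\}^Q$, prescribe $\mu_\omega(\psi_0)=a$, and $\mu_\omega(\psi_i)=a+\omega_i\Delta$ for $1\le i\le Q$. In type (I), also prescribe $\mu_\omega(1,\dots,1)=1$. These values satisfy the H\"older condition, because $Ld^\alpha=2\Delta$ and $L(\sqrt D/2)^\alpha\ge\Lambda/2\ge1$.

Extend $\mu_\omega$ to $\Phi$ by McShane's formula $\min_\psi\{\mu_\omega(\psi)+L\|\phi-\psi\|^\alpha\}$, where $\psi$ ranges over the prescribed points, and truncate the result at the largest prescribed value. Since $\|\phi-\phi'\|^\alpha$ is a metric, the extension satisfies Assumption~\ref{ass}. Its values lie between the smallest and the largest prescribed values. In types (II) and (III), this gives $|\mu_\omega-a|\le\Delta\le v(a)/2$.

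In round $t$, the references have context $\psi_0$ and the sure devices have context $(1,\dots,1)$. The probes have context $\psi_{i(t)}$, where $i(t)\in\{1,\dots,Q\}$ is congruent to $t$ modulo $Q$. This sequence does not depend on $\omega$.

\emph{Step 5: the signs cannot be learned in time.} Fix a round $t$ and all coordinates of $\omega$ except $\omega_{i(t)}$. Let $P_+$ and $P_-$ be the laws of the outcomes of all devices before round $t$, under the two values of this coordinate. These are product measures. They differ only in the probes of at most $T/Q$ rounds. By \eqref{eq:kl} and \eqref{eq:Q},
\[
\mathrm{KL}(P_+\|P_-)\le\frac TQ\cdot m\cdot\frac{8\Delta^2}{v(a)}=\frac{8T\gamma^2\Delta^2}Q\le\frac8{36^2}.
\]
By Pinsker's inequality, their total variation distance is at most $1/18$. The decision $\cA^t$ is a function of these outcomes and of independent randomness, so its two laws are also within $1/18$ of each other. Regrets are nonnegative, so \eqref{eq:gap} shows that the two expected regrets of round $t$ add up to at least $\frac{17}{18}\cdot\frac{\gamma\Delta}5$.

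Average over a uniformly random $\omega$ and sum over $t$. The average of $R(T)$ is at least
\[
\frac{17}{180}\,T\gamma\Delta=\frac{17}{6480}\,\Psi(\gamma)\ge\frac{\Psi(\gamma)}{400},
\]
and so some $\omega$ has at least this regret. \qed

\end{document}
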